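\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\newcommand{\bt}{{\bar t}}
\newcommand{\Rin}{\mathfrak{R}_{\mathrm{in}}}
\newcommand{\Rold}{\mathfrak{R}_{\mathrm{old}}}
\newcommand{\Cs}{\mathfrak{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\allowdisplaybreaks

\begin{document}
\title{A Larger Inner Bound and Two Capacity Regions\\ for Secure Broadcasting With Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the two-user discrete memoryless broadcast channel with two mutually confidential messages and an i.i.d.\ state that the sender knows noncausally. We prove a single-letter inner bound, valid for every such channel, which contains the double-binning region of Le Treust, Zaidi and Lasaulce and, on the axes, the wiretap rate of Goldfeld, Cuff and Permuter. On an explicit family of channels it exceeds the convex hull of these by a factor tending to two. We then show that the bound is the secrecy capacity region for two classes of channels in which both receivers can be noisy and both rates positive. In the first, one receiver knows the state, and is the less noisy one once the state and a noiseless part of the other output are fixed. This covers every semi-deterministic channel whose noisy receiver knows the state. The second class consists of parallel subchannels with independent states, each of which is deterministic or has a less noisy receiver that knows its state. That receiver may differ between subchannels. We also show that the inner bound first stated for this model, by Nagananda, Murthy and Kishore, needs a correction. The capacity region of the general channel is not determined.
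\end{abstract}

\section{Introduction}\label{sec:intro}
A sender who knows the state of a channel in advance can match its signal to that state, as in the scheme of Gel'fand and Pinsker \cite{gp}. On a broadcast channel (BC) it must also match the signals meant for the two users to each other, as in Marton's scheme \cite{marton}. Both operations are carried out by binning, and both cost rate.

When each user must be kept ignorant of the other's message, the state has a second role. The part of it that one receiver can learn and the other cannot is a secret key. A message protected by such a key may travel in a codeword that \emph{both} receivers decode. Secrecy can therefore be produced in one part of the channel and spent in another, and a good code has to allow for this.

\subsection{Our contribution}
We consider the model of Nagananda, Murthy and Kishore \cite{nmk}: a two-user discrete memoryless BC with $(i)$ noncausal side-information at the encoder and $(ii)$ two mutually confidential messages. Their main theorem is an inner bound. We replace it with the following results.
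\begin{enumerate}
\item Theorem \ref{thm:inner} is an inner bound for every channel. It uses a common layer and two private layers per user, all of which may depend on the state. Error and leakage decay exponentially, for every distribution of the messages.
\item Theorem \ref{thm:informed} concerns channels on which receiver 1 knows the state. It gives an outer bound within an explicit gap of the inner bound. The gap is zero if receiver 1 is the less noisy one once the state and a noiseless part of the output of receiver 2 are fixed.
\item Theorem \ref{thm:parallel} gives the capacity region of parallel subchannels with independent states, when each subchannel is deterministic or has a less noisy receiver that knows its state. Neither receiver needs to know the whole state.
\item Theorem \ref{thm:compare} shows that the inner bound contains the single-letter regions of \cite{ltzl} and \cite{gcp}, and that on some channels it exceeds their convex hull by a factor arbitrarily close to two.
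\end{enumerate}
The region printed in \cite{nmk} is not achievable in general. Note \ref{note:error} gives a counterexample and a corrected statement, which follows from Theorem \ref{thm:inner}.

\subsection{Related work}
Without confidentiality, Steinberg and Shamai \cite{ss} extended Marton's region to channels with state. The capacity region was found by Steinberg \cite{steinberg} for the degraded BC whose stronger user knows the state, and by Lapidoth and Wang \cite{lw} for the semi-deterministic BC. Products of oppositely ordered channels without state were treated in \cite{elgamal,ggny}. Marton's region has recently been shown not to be tight in general \cite{hll}.

Without state, the study of confidential broadcasting goes back to Csisz\'ar and K\"orner \cite{ck}. Liu \emph{et al.} \cite{liu} introduced double binning for two confidential messages. Xu, Cao and Chen \cite{xcc} added a common layer and settled the less noisy and the semi-deterministic cases.

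With state and one confidential message, the rate of Chen and Han Vinck \cite{cv} was improved by Goldfeld, Cuff and Permuter \cite{gcp}, through a state-dependent inner layer that carries no message; see also \cite{bunin}. Chia and El Gamal \cite{ce} used the state as a key. Han and Sasaki \cite{hs} found the secrecy capacity when the legitimate receiver also knows the state.

With state and two confidential messages, the closest works are \cite{nmk}, its longer version \cite{nmk2}, and the paper of Le Treust, Zaidi and Lasaulce \cite{ltzl}, in which each receiver knows one component of the state. Their codes use double binning and have no common layer that carries data. We know of no earlier capacity theorem for this model that covers either of our two classes.

Several of our tools are borrowed. The code combines Marton's common layer with the inner layer of \cite{gcp}. It is analyzed by the random-binning method of Yassaee, Aref and Gohari \cite{osrb}, followed by Ahlswede's elimination technique \cite{ahlswede}. The converse of Theorem \ref{thm:informed} builds on \cite{hs} and \cite{xcc}. That of Theorem \ref{thm:parallel} joins the auxiliary variable of \cite{gp,steinberg} to the conditioning used for product channels in \cite{elgamal}.

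Section \ref{sec:model} fixes the model. Section \ref{sec:main} states the results and compares them with earlier bounds, and Section \ref{sec:conc} concludes. The theorems are proved in the appendices.

\section{System Model \& Preliminaries}\label{sec:model}
All random variables (RVs) take values in finite sets, and logarithms are to base 2. The receiver index is $t\in\{1,2\}$, and $\bt=3-t$. Boldface denotes a sequence of length $N$. We write $A^{n-1}=(A_1,\dots,A_{n-1})$, $A_{n+1}^N=(A_{n+1},\dots,A_N)$ and $a^+=\max\{a,0\}$.

The channel $p(y_1,y_2|x,w)$ is memoryless, and the state $\bW$ is i.i.d.\ with law $p(w)$. The messages $M_1,M_2$ are uniform and independent of each other and of $\bW$. A code consists of a stochastic encoder $\phi(\mathbf{x}|m_1,m_2,\mathbf{w})$ and two decoders, which estimate $M_t$ from $\bY_t$. A pair $(R_1,R_2)$ is achievable if there are codes whose rates tend to $(R_1,R_2)$, whose average error probability tends to zero, and which satisfy
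\begin{equation}\label{eq:weak}
I(M_t;\bY_\bt)=o(N),\qquad t=1,2.
\end{equation}
The capacity region $\Cs$ is the closure of the set of achievable pairs. It is convex, by time sharing. By Fano's inequality, such codes satisfy
\begin{equation}\label{eq:fano}
\begin{split}
NR_t&\le I(M_t;\bY_t)+o(N),\\
I(M_t;M_\bt,\bY_\bt)&=o(N).
\end{split}
\end{equation}

Side-information at a receiver is regarded as part of its output. Thus receiver $t$ \emph{knows the state} if $W$ is a function of $Y_t$. An output $A$ is \emph{less noisy} than an output $B$ on a set $\mathcal{S}$ of pairs $(x,w)$ if $I(T;B)\le I(T;A)$ for every Markov chain $T\to(X,W)\to(A,B)$ in which $(X,W)$ has an arbitrary law on $\mathcal{S}$. When no set is named, $\mathcal{S}=\mathcal{X}\times\mathcal{W}$.

We use the sum identity of \cite{ck} in two forms. With $\Lambda_n=(T,B^{n-1},A_{n+1}^N)$,
\begin{align}
&H(\bA|T)-H(\bB|T)\nonumber\\
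&\quad=\textstyle\sum_n[H(A_n|\Lambda_n)-H(B_n|\Lambda_n)],\label{eq:sumH}\\
&I(S;\bA|T)-I(S;\bB|T)\nonumber\\
&\quad=\textstyle\sum_n[I(S;A_n|\Lambda_n)-I(S;B_n|\Lambda_n)].\label{eq:sumI}
\end{align}
The first follows by telescoping $H(B^{n},A_{n+1}^N|T)$. The second is the difference of the first for $T$ and for $(S,T)$.

\section{Main Results \& Discussion}\label{sec:main}
\subsection{An achievable rate region}
Let $\mathcal{P}$ be the set of distributions
\[
p(w)\,p(v_0,u_1,u_2,v_1,v_2,x|w)\,p(y_1,y_2|x,w)
\]
under which, for $t=1,2$, $V_0$ is a function of $U_t$ and $U_t$ is a function of $V_t$. The \emph{layers} of user $t$ are $S_{t0}=V_0$, $S_{t1}=U_t$ and $S_{t2}=V_t$. For $i,j\in\{0,1,2\}$, put
\begin{align}
\Gamma_{ij}={}&\min_t I(V_0;Y_t)+I(S_{1i};Y_1|V_0)+I(S_{2j};Y_2|V_0)\nonumber\\
&-I(S_{1i};S_{2j}|V_0)-I(S_{1i},S_{2j};W).\label{eq:Gamma}
\end{align}
Let $\Rin(p)$ be the set of nonnegative pairs such that, for all $t$, $i$ and $j$,
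\begin{align}
&R_t\le I(V_t;Y_t|U_t)-I(V_t;V_\bt,Y_\bt|U_t),\label{eq:key}\\
&\mathbf{1}\{i=2\}R_1+\mathbf{1}\{j=2\}R_2\le\Gamma_{ij}.\label{eq:carry}
\end{align}
Let $\Rin$ be the closed convex hull of $\bigcup_{p\in\mathcal{P}}\Rin(p)$.

\begin{theorem}\label{thm:inner}
For every channel, $\Rin\subseteq\Cs$. Moreover, each pair in $\Rin(p)$ can be approached by codes whose maximal error probability and whose leakages $\max_{p(m_1,m_2)}I(M_t;\bY_\bt|M_\bt)$ decay exponentially in the block length.
\end{theorem}
The proof is given in Appendix \ref{app:inner}.

\subsection{Channels on which one receiver knows the state}
Call $D=d(X,W)$ \emph{admissible} if, for all values $w_0$ and $d_0$, $Y_1$ is less noisy than $Y_2$ on the set $\{(x,w_0):d(x,w_0)=d_0\}$. The choice $D=X$ is admissible for every channel. Let $\mathfrak{R}_D$ be the closure of the set of nonnegative pairs that satisfy
\begin{align}
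R_1&\le I(V;Y_1|W),\label{eq:inf1}\\
R_1&\le I(V;Y_1|U)-I(V;Y_2|U),\label{eq:inf2}\\
R_2&\le H(D|V,Y_1)\label{eq:inf3}
\end{align}
for some $p(u,v,x|w)$ under which $(U,W)$ is a function of $V$.

\begin{theorem}\label{thm:informed}
Suppose that receiver 1 knows the state and that $D$ is admissible. Let $\eta=\max_{p(x|w)}H(D|Y_2)$. Then $\Cs\subseteq\mathfrak{R}_D$, and
\[
\big((R_1-\eta)^+,(R_2-\eta)^+\big)\in\Rin
\]
for every $(R_1,R_2)\in\mathfrak{R}_D$. If, in addition, $D$ is a function of $Y_2$, then $\Cs=\Rin=\mathfrak{R}_D$.
\end{theorem}
The proof is given in Appendix \ref{app:informed}. The region is exact, for example, when $Y_2$ is a function of $(X,W)$: take $D=Y_2$. More generally, it is exact when $Y_2=(D,Y')$ and $Y'$ is obtained by passing $(D,Y_1)$ through any channel. In both cases the channel to the informed receiver is arbitrary.

\subsection{Parallel channels with divided state knowledge}
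Let $X=(X_0,X_1,X_2)$ and $W=(W_0,W_1,W_2)$ be the inputs and states of three subchannels. Their states are independent, and so are their noises. We assume the following.
\begin{itemize}
\item Subchannel $0$ is deterministic. It delivers $Z_t=z_t(X_0,W_0)$ to receiver $t$.
\item Subchannel $t\in\{1,2\}$ delivers $A_t$ to receiver $t$ and $B_t$ to receiver $\bt$. The state $W_t$ is a function of $A_t$, and $A_t$ is less noisy than $B_t$.
\end{itemize}
Thus $Y_t=(A_t,B_\bt,Z_t)$. Any finite number of subchannels of these kinds can be grouped into three, because by \eqref{eq:sumI} a product of subchannels with the same less noisy receiver is again of that kind. Given $p(g_t,x_t|w_t)$, define
\begin{align*}
c_t&=I(X_t;A_t|W_t),\\
k_t&=I(X_t,W_t;A_t)-I(X_t,W_t;B_t),\\
\gamma_t&=I(G_t;B_t)-I(G_t;W_t),\\
\Delta_t&=I(G_t;A_t)-I(G_t;B_t)\ge0.
\end{align*}

\begin{theorem}\label{thm:parallel}
For these channels $\Cs=\Rin$. This region is the closure of the set of nonnegative pairs that satisfy, for $t=1,2$,
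\begin{align}
R_t&\le k_t-\Delta_t+H(Z_t|Z_\bt),\label{eq:par1}\\
R_t&\le c_t+\gamma_\bt+H(Z_t|W_0),\label{eq:par2}\\
R_1+R_2&\le c_1+c_2-\Delta_t+H(Z_1,Z_2|W_0)\label{eq:par3}
\end{align}
for some $p(x_0|w_0)$, $p(g_1,x_1|w_1)$ and $p(g_2,x_2|w_2)$.
\end{theorem}
The proof is given in Appendix \ref{app:parallel}.

\subsection{Discussion}
Inequality \eqref{eq:key} limits the secrecy available to a user, and \eqref{eq:carry} limits the data that the channel can carry. Theorem \ref{thm:parallel} shows how the two interact. User $\bt$ obtains no secrecy from subchannel $t$, but can receive encrypted data there at rate $\gamma_t$. The price is $\Delta_t$, which is charged both to the secrecy of user $t$ and to the sum rate.

We now compare $\Rin$ with earlier bounds. The double-binning region is given by
\begin{align}
R_t\le{}& I(V_t;Y_t)\nonumber\\
&-\max\{I(V_t;V_\bt,Y_\bt),I(V_t;W)\},\label{eq:db1}\\
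R_1+R_2\le{}& I(V_1;Y_1)+I(V_2;Y_2)\nonumber\\
&-I(V_1;V_2)-I(V_1,V_2;W),\label{eq:db2}
\end{align}
over all $p(v_1,v_2,x|w)$. This is the region of \cite{ltzl}, written for a general state. Without state it reduces to that of \cite{liu}. The rate of \cite[Theorem 1 and Proposition 1]{gcp} for user $t$ alone is the largest $R_t$ with
\begin{equation}\label{eq:gcp}
\begin{split}
R_t&\le I(V;Y_t|U)-I(V;Y_\bt|U),\\
R_t&\le I(U,V;Y_t)-I(U,V;W),
\end{split}
\end{equation}
over all $p(u,v,x|w)$ such that $I(U;Y_t)\ge I(U;W)$. Let $\Rold$ be the closed convex hull of the double-binning region and these two points on the axes. Finally, the region stated in \cite[Theorem III.1]{nmk} is given, for $U$ independent of $W$, by
\begin{align}
R_t\le{}& I(V_t;Y_t|U)\nonumber\\
&-\max\{I(V_t;Y_\bt|U,V_\bt),I(V_t;W|U)\},\label{eq:nmk1}\\
R_1+R_2\le{}&\textstyle\sum_t[I(V_t;Y_t|U)-I(V_t;Y_\bt|U,V_\bt)]\nonumber\\
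&-I(V_1;V_2|U)-I(V_1,V_2;W|U).\label{eq:nmk2}
\end{align}

\begin{theorem}\label{thm:compare}
For every channel, $\Rold\subseteq\Rin$. For every $\lambda>1/2$ there is a channel on which $\Cs=\Rin=[0,R_1^*]\times[0,R_2^*]$, while $(\lambda R_1^*,\lambda R_2^*)$ lies outside the closed convex hull of $\Rold$ and the region \eqref{eq:nmk1}--\eqref{eq:nmk2}.
\end{theorem}
The proof is given in Appendix \ref{app:compare}. The comparison is between single-letter regions.

\begin{note}\label{note:error}
The region \eqref{eq:nmk1}--\eqref{eq:nmk2} is not achievable in general. Let $W$ and $U$ be constant, and let $Y_1=Y_2=V_1=V_2=X$ be a uniform bit. All three right-hand sides equal 1. Yet the receivers see the same output, so $\Cs=\{(0,0)\}$. The statement becomes true if $I(V_t;Y_\bt|U,V_\bt)$ in \eqref{eq:nmk1} is replaced by $I(V_t;V_\bt,Y_\bt|U)$. The corrected region lies in $\Rin$: take $V_0=U_1=U_2=U$, and $(U,V_t)$ as the top layer of user $t$.
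\end{note}

\begin{note}
Some special cases of Theorems \ref{thm:informed} and \ref{thm:parallel} are known. For $R_2=0$, \eqref{eq:inf1}--\eqref{eq:inf2} give the secrecy capacity found in \cite{hs}. For constant $W$, with $D=Y_2$ or $D$ constant, we recover the perfect-secrecy regions of \cite{xcc}. If only subchannel 0 is present, the region of Theorem \ref{thm:parallel} is already reached by \eqref{eq:db1}--\eqref{eq:db2} with $V_t=Z_t$.
\end{note}

\begin{note}
Both capacity regions are computable. By the support lemma \cite{ckbook}, one may take $|\mathcal{G}_t|\le|\mathcal{X}_t||\mathcal{W}_t|+1$ in Theorem \ref{thm:parallel}, preserving $p(x_t,w_t)$, $\gamma_t$ and $\Delta_t$. In Theorem \ref{thm:informed} one may take $|\mathcal{U}|\le|\mathcal{X}||\mathcal{W}|+2$, preserving $p(x,w)$ and the three bounds. One may then take $V=(U,W,V')$ with $|\mathcal{V}'|\le|\mathcal{X}|+2$, preserving $p(x|u,w)$, $H(Y_1|V)$, $H(Y_2|V)$ and $H(D|V,Y_1)$.
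\end{note}

\section{Conclusions}\label{sec:conc}
We proved an inner bound for the BC with noncausal side-information and two confidential messages. It contains the single-letter bounds of \cite{ltzl,gcp} and the corrected bound of \cite{nmk}, and can be almost twice as large. It is the capacity region $(i)$ when receiver 1 knows the state and receiver 2 observes an admissible function without noise, and $(ii)$ for independent parallel subchannels that are deterministic or have an informed less noisy receiver. We do not claim that it is tight in general. In particular, our converses do not cover all semi-deterministic channels whose noisy receiver is ignorant of the state.

\appendices
\section{}\label{app:inner}
Here, we prove Theorem \ref{thm:inner}. A quantity is called \emph{negligible} if it decays exponentially in $N$. A \emph{hash of rate} $\rho\ge0$ is a uniformly random map into a set of $\lceil2^{N\rho}\rceil$ elements. Different hashes are independent. The next lemma is an exponential form of \cite[Theorem 1]{osrb}.

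\begin{lemma}\label{lem:hash}
Let $(\mathbf{O},\mathbf{T}_1,\dots,\mathbf{T}_\nu)$ consist of $N$ i.i.d.\ copies of $(O,T_1,\dots,T_\nu)$. Let $\Phi_l$ be the value at $\mathbf{T}_l$ of a hash of rate $\rho_l$. Suppose that $\sum_{l\in J}\rho_l<H(T_J|O)$ for every nonempty set $J$ of indices with positive rates. Then $\mathbb{E}\|P_{\mathbf{O},\Phi}-P_{\mathbf{O}}\times\mathrm{unif}\|_1$ is negligible, where the expectation is over the hashes.
\end{lemma}
\begin{IEEEproof}
Discard the hashes of rate zero, which are constant. Choose $\mu>0$ such that $\sum_{l\in J}\rho_l\le H(T_J|O)-2\mu$ for all nonempty $J$. Let $\mathcal{T}$ be the set of $(\mathbf{o},\mathbf{t})$ with $p(\mathbf{t}_J|\mathbf{o})\le2^{-N[H(T_J|O)-\mu]}$ for all such $J$. By Hoeffding's inequality, $P(\mathcal{T}^c)$ is negligible.

Let $L_J$ be the product of the range sizes over $J$, and $L$ the product over all indices. Fix $\mathbf{o}$ and a value $f$ of $\Phi$. Let $\pi$ be the sum of $p(\mathbf{t}|\mathbf{o})$ over those $\mathbf{t}$ that are hashed to $f$ and have $(\mathbf{o},\mathbf{t})\in\mathcal{T}$. Then $\mathbb{E}\pi=P(\mathcal{T}|\mathbf{o})/L$. Two tuples that agree in exactly the components $J$ are both hashed to $f$ with probability $L_J/L^2$. The case $J=\emptyset$ contributes no covariance, so
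\[
\mathrm{Var}\,\pi\le\sum_{J\ne\emptyset}\frac{L_J}{L^2}\,2^{-N[H(T_J|O)-\mu]}\le\frac{4^\nu2^{-N\mu}}{L^2}.
\]
Summing $\sqrt{\mathrm{Var}\,\pi}$ over $f$ and averaging over $\mathbf{o}$ bounds the expected distance by $2P(\mathcal{T}^c)+2^\nu2^{-N\mu/2}$.
\end{IEEEproof}

Fix $p\in\mathcal{P}$ and $(R_1,R_2)\in\Rin(p)$. Put
\begin{gather*}
a_0=\max_tH(V_0|Y_t),\qquad a_t=H(U_t|V_0,Y_t),\\
b_t=H(V_t|U_t,Y_t),\\
r_{t0}=0,\qquad r_{t1}=a_t,\qquad r_{t2}=a_t+b_t+R_t.
\end{gather*}
The layers are nested, so $a_t+b_t=H(V_t|V_0,Y_t)$ and
\begin{align*}
H(S_{1i},S_{2j}|W)={}&H(V_0)+H(S_{1i}|V_0)+H(S_{2j}|V_0)\\
&-I(S_{1i};S_{2j}|V_0)-I(S_{1i},S_{2j};W).
\end{align*}
Hence \eqref{eq:key} and \eqref{eq:carry} are equivalent to
\begin{align}
R_t+b_t&\le H(V_t|U_t,V_\bt,Y_\bt),\label{eq:keyH}\\
a_0+r_{1i}+r_{2j}&\le H(S_{1i},S_{2j}|W).\label{eq:carryH}
\end{align}

Let $\delta>0$ be such that $4\delta$ is smaller than each positive $R_t$. Draw all the RVs i.i.d.\ from $p$, and form the following hash values:
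\[
\begin{array}{c|c|c}
\text{value}&\text{argument}&\text{rate}\\\hline
F_0&\bV_0&(a_0-\delta)^+\\
F_t&\bU_t&(a_t-\delta)^+\\
F_t'&\bV_t&b_t+3\delta\\
M_t&\bV_t&R_t-4\delta
\end{array}
\]
If $R_t=0$, give $F'_t$ and $M_t$ rate zero instead. Write $F=(F_0,F_1,F_2,F_1',F_2')$ and $M=(M_1,M_2)$. Let $P$ be the resulting joint law, for given hashes. In Steps 1 and 2, all estimates are averages over the hashes.

\emph{Step 1: independence.} Apply Lemma \ref{lem:hash} to all seven hashes, with $O=W$. For a nonempty set $J$ of hashes of positive rate, let $i$ and $j$ be the highest layers of users 1 and 2 that occur as arguments, or $0$ if there is none. The arguments in $J$ and the pair $(S_{1i},S_{2j})$ determine each other. The groups $\{F_0\}$, $\{F_t\}$ and $\{F_t',M_t\}$ have total rates at most $a_0$, $a_t$ and $b_t+R_t$, with strict inequality whenever the total is positive. So the rates in $J$ sum to less than the left side of \eqref{eq:carryH}. Therefore
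\begin{equation}\label{eq:indep}
\|P_{\bW,M,F}-P_{\bW}\times\mathrm{unif}\|_1\ \text{ is negligible.}
\end{equation}

Next apply the lemma to $(F_t',M_t)$, with $O=(U_t,V_\bt,Y_\bt)$. Its hypothesis holds by \eqref{eq:keyH}. The other five hash values are functions of $\mathbf{O}$. Therefore, for some law $P'$ of $(M_\bt,F,\bY_\bt)$,
\begin{equation}\label{eq:secret}
\|P_{M_t,M_\bt,F,\bY_\bt}-\mathrm{unif}\times P'\|_1\ \text{ is negligible.}
\end{equation}

\emph{Step 2: decoding.} Let $R_t>0$, and let $S_{t,-1}$ be a constant. A sequence $\mathbf{v}$ in the top layer determines its lower layers $\mathbf{s}_i(\mathbf{v})$. Receiver $t$ lists all $\mathbf{v}$ such that, for $i=-1,0,1$,
\[
p(\mathbf{v}|\mathbf{s}_i(\mathbf{v}),\mathbf{y}_t)\ge2^{-N[H(V_t|S_{ti},Y_t)+\delta/2]}.
\]
If exactly one listed sequence matches $(F_0,F_t,F_t')$, the receiver outputs its message hash.

The true sequence is missing from the list with negligible probability. Consider another sequence whose highest layer of agreement with the true one is $i$. At most $2^{N[H(V_t|S_{ti},Y_t)+\delta/2]}$ such sequences are listed. Each differs from the true one in every layer above $i$. Those of $F_0,F_t,F'_t$ that belong to these layers have total rate at least $H(V_t|S_{ti},Y_t)+\delta$. A false match therefore has probability at most $3\cdot2^{-N\delta/2}$.

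\emph{Step 3: the code.} Define a second law $\tilde P$. Draw $(M,F)$ uniformly and independently of $\bW$. Draw $\bX$ from $P(\mathbf{x}|\mathbf{w},m,f)$, chosen arbitrarily where it is undefined, and pass it through the channel. The two laws have the same conditional distribution of $(\bX,\bY_1,\bY_2)$ given $(\bW,M,F)$. On these variables their distance is thus the one in \eqref{eq:indep}.

Consequently the error probability and the distance in \eqref{eq:secret} remain negligible under $\tilde P$. Replacing $P'$ by the corresponding marginal of $\tilde P$ at most doubles that distance. Since $(M,F)$ is uniform under $\tilde P$, we can fix the hashes and a value $f$ for which the average over $m=(m_1,m_2)$ of
\[
\epsilon(m)=\tilde P(\text{error}|m,f)+\sum_t\|\tilde P_{\bY_t|m,f}-\tilde P_{\bY_t|m_t,f}\|_1
\]
is a negligible number $\bar\epsilon$. With $f$ fixed, $P(\mathbf{x}|\mathbf{w},m,f)$ is a stochastic encoder, and decoder $t$ depends only on $\bY_t$.

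\emph{Step 4: all message pairs.} Regard each message set as a cyclic group. Draw $K=\lceil2^{N\delta}\rceil$ independent uniform message pairs $\sigma_1,\dots,\sigma_K$. Since $0\le\epsilon\le5$, Hoeffding's inequality shows that
\[
\frac1K\sum_{\kappa=1}^K\epsilon(m+\sigma_\kappa)\le\bar\epsilon+K^{-1/4}
\]
fails for a given $m$ with probability at most $\exp(-2\sqrt K/25)$. For large $N$ we can thus fix the $\sigma_\kappa$ so that it holds for all $m$.

The sender picks $\kappa$ uniformly and encodes $m+\sigma_\kappa$. It announces $\kappa$, in a separate prefix, to each receiver with $R_t>0$. The prefix uses a code from Step 3 of length $\lceil(N\delta+1)/(R_t-4\delta)\rceil$, restricted to the $K$ most reliable messages of user $t$, with the other message drawn at random. The maximal error probability is then negligible.

For every $m$, the law of $(\kappa,\bY_\bt)$ is at negligible distance from a law that depends only on $m_\bt$. Two laws on a set $\mathcal{A}$ at $\ell_1$ distance $\tau\le1/2$ have entropies within $\tau\log(|\mathcal{A}|/\tau)$ of each other \cite[Lemma 2.7]{ckbook}. So $I(M_t;\kappa,\bY_\bt|M_\bt)$ is negligible, uniformly in $p(m_1,m_2)$. Given $\kappa$, the prefix outputs are independent of the messages and the main block, and add no leakage. The prefixes have length $O(\delta N)$, so the rates tend to $(R_1,R_2)$ as $\delta\to0$. Since $\Cs$ is closed and convex, $\Rin\subseteq\Cs$.

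\section{}\label{app:informed}
Here, we prove Theorem \ref{thm:informed}.

\emph{Converse.} Put
\[
U_n=(Y_2^{n-1},Y_{1,n+1}^N),\qquad V_n=(M_1,\bW,U_n).
\]
Then $(M_2,V_n)\to(X_n,W_n)\to(Y_{1n},Y_{2n})$ is a Markov chain. We omit the terms $o(N)$ that come from \eqref{eq:fano}. Since $M_1$ is independent of $\bW$,
\[
NR_1\le I(M_1;\bY_1|\bW)\le\textstyle\sum_nI(V_n;Y_{1n}|W_n).
\]
Receiver 1 knows the state, so $I(\bW;\bY_1|M_1)=H(\bW)\ge I(\bW;\bY_2|M_1)$. With \eqref{eq:sumI}, this gives
\begin{align*}
NR_1&\le I(M_1;\bY_1)-I(M_1;\bY_2)\\
&\le I(M_1,\bW;\bY_1)-I(M_1,\bW;\bY_2)\\
&=\textstyle\sum_n[I(V_n;Y_{1n}|U_n)-I(V_n;Y_{2n}|U_n)].
\end{align*}
For the same reason, $I(M_2;\bY_1|M_1,\bW)\le I(M_2;M_1,\bY_1)=o(N)$. Applying \eqref{eq:sumI} with $T=(M_1,\bW)$ yields the \emph{same} variable $V_n$:
\begin{align*}
NR_2&\le I(M_2;\bY_2|M_1,\bW)-I(M_2;\bY_1|M_1,\bW)\\
&=\textstyle\sum_n[I(M_2;Y_{2n}|V_n)-I(M_2;Y_{1n}|V_n)].
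\end{align*}
Let $D_n=d(X_n,W_n)$. Conditioning on $(V_n,D_n)$ confines $(X_n,W_n)$ to a set on which $Y_1$ is less noisy than $Y_2$, and leaves the channel law unchanged. Hence
\begin{align*}
I(M_2;Y_{2n}|V_n)&\le I(M_2;D_n|V_n)+I(M_2;Y_{2n}|V_n,D_n)\\
&\le I(M_2;D_n,Y_{1n}|V_n)\\
&\le I(M_2;Y_{1n}|V_n)+H(D_n|V_n,Y_{1n}).
\end{align*}
Thus $NR_2\le\sum_nH(D_n|V_n,Y_{1n})$.

Let $Q$ be an independent uniform time index. Set $U=(Q,U_Q)$, $V=(Q,V_Q)$ and $(X,W)=(X_Q,W_Q)$. Then $W$ has law $p(w)$, $(U,W)$ is a function of $V$, and \eqref{eq:inf1}--\eqref{eq:inf3} hold up to $o(1)$. If the right side of \eqref{eq:inf2} is negative, replace $U$ by $V$, which makes it zero. It follows that $\Cs\subseteq\mathfrak{R}_D$.

\emph{Achievability.} Let $(R_1,R_2)$ satisfy \eqref{eq:inf1}--\eqref{eq:inf3}, and suppose first that $R_1,R_2\ge\eta$. Take $V_0$ and $U_2$ constant, $U_1=U$, $V_1=V$ and $V_2=D$. The right sides of \eqref{eq:key} are
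\begin{align*}
I(V;Y_1|U)-I(V;D,Y_2|U)&\ge R_1-\eta,\\
H(D|V,Y_1)-H(D|Y_2)&\ge R_2-\eta.
\end{align*}
Since $W$ is a function of $Y_1$, and $(S_{1i},W)$ is a function of $V$,
\begin{align*}
\Gamma_{i0}=\Gamma_{i1}&=I(S_{1i};Y_1|W),\\
\Gamma_{i2}&=I(S_{1i};Y_1|W)+H(D|S_{1i},W)-H(D|Y_2)\\
&\ge I(S_{1i};Y_1|W)+R_2-\eta.
\end{align*}
By \eqref{eq:inf1}, the pair $(R_1-\eta,R_2-\eta)$ satisfies all of \eqref{eq:carry}.

If $R_2<\eta$, take $V_2$ constant instead; this gives $(R,0)$ for every $R\le R_1$. If $R_1<\eta\le R_2$, keep $V_2=D$ and take $U_1$ and $V_1$ constant. The bounds on the second rate are then $H(D|Y_1)-H(D|Y_2)$ and $H(D|W)-H(D|Y_2)$, and both are at least $R_2-\eta$. Finally, $\eta=0$ when $D$ is a function of $Y_2$.

\section{}\label{app:parallel}
Here, we prove Theorem \ref{thm:parallel}. If $\gamma_t<0$, replacing $G_t$ by a constant makes $\gamma_t=\Delta_t=0$ and relaxes \eqref{eq:par1}--\eqref{eq:par3}. We may therefore restrict the region to $\gamma_1,\gamma_2\ge0$, and then all its right-hand sides are nonnegative. Since $W_t$ is a function of $A_t$,
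\begin{equation}\label{eq:e}
\gamma_t+\Delta_t=I(G_t;A_t|W_t).
\end{equation}

\emph{Converse.} We first treat subchannel $t\in\{1,2\}$ alone, and drop its index. Whenever $(S,T)\to(\bX,\bW)\to(\bA,\bB)$ is a Markov chain, every summand in \eqref{eq:sumI} is nonnegative, so
\begin{equation}\label{eq:ln}
I(S;\bB|T)\le I(S;\bA|T).
\end{equation}
The next lemma shows that one auxiliary variable serves both the secrecy bound and the bounds involving the state.

\begin{lemma}\label{lem:single}
Let $T\to(\bX,\bW)\to(\bA,\bB)$ be a Markov chain, and let $Q$ be an independent uniform time index. Evaluate $c,k,\gamma,\Delta$ for $(X,W)=(X_Q,W_Q)$ and $G=(Q,T,B^{Q-1},W_{Q+1}^N)$. Then
\begin{align}
I(\bX;\bA|\bW)&\le Nc,\label{eq:s0}\\
I(T;\bB)-I(T;\bW)&\le N\gamma,\label{eq:s1}\\
I(\bX,\bW;\bA|T)-I(\bX,\bW;\bB|T)&\le N(k-\Delta),\label{eq:s2}\\
I(\bX;\bA|T,\bW)&\le N(c-\gamma-\Delta).\label{eq:s3}
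\end{align}
\end{lemma}
\begin{IEEEproof}
The channel is memoryless, so $H(\bA|\bX,\bW,T)=NH(A|X,W)$, and likewise for $B$. Inequality \eqref{eq:s0} follows from $H(\bA|\bW)\le NH(A|W)$. By \eqref{eq:sumH},
\begin{equation}\label{eq:BW}
H(\bB|T)-H(\bW|T)=N[H(B|G)-H(W|G)].
\end{equation}
Together with $H(\bB)\le NH(B)$ and $H(\bW)=NH(W)$, this gives \eqref{eq:s1}.

The variable $\Lambda_n=(T,B^{n-1},A_{n+1}^N)$ determines $\Lambda_n'=(T,B^{n-1},W_{n+1}^N)$. Since $A$ is less noisy than $B$, $I(\Lambda_n;A_n|\Lambda'_n)\ge I(\Lambda_n;B_n|\Lambda'_n)$. Replacing $\Lambda_n$ by $\Lambda'_n$ therefore does not decrease the summands of \eqref{eq:sumH}, and
\begin{equation}\label{eq:AB}
H(\bA|T)-H(\bB|T)\le N[H(A|G)-H(B|G)].
\end{equation}
This gives \eqref{eq:s2}. Adding \eqref{eq:BW} and \eqref{eq:AB} yields $H(\bA|T,\bW)\le NH(A|G,W)$. By \eqref{eq:e}, this is \eqref{eq:s3}.
\end{IEEEproof}

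Apply the lemma to subchannel 1 with $T=(M_2,\bA_2,\bZ_2)$; this defines $G_1$. The choice $(M_1,\bA_1,\bZ_1)$ for subchannel 2 defines $G_2$. The variables of subchannel 0 are taken at time $Q$. We prove the three inequalities that involve $G_1$; the others are symmetric. Terms $o(N)$ are again omitted.

By \eqref{eq:ln} for subchannel 2,
\begin{equation}\label{eq:enh}
NR_1\le I(M_1;\bA_1,\bB_2,\bZ_1)\le I(M_1;\bA_1,\bA_2,\bZ_1).
\end{equation}
The last term is at most $I(M_1;T,\bA_1)+NH(Z_1|Z_2)$. Also $(T,\bB_1)=(M_2,\bY_2)$, so $I(M_1;T,\bB_1)=o(N)$ by \eqref{eq:fano}. Hence
\[
NR_1\le I(M_1;\bA_1|T)-I(M_1;\bB_1|T)+NH(Z_1|Z_2).
\]
Replacing $M_1$ by $(\bX_1,\bW_1)$ does not decrease this difference, by \eqref{eq:ln} with conditioning $(T,M_1)$. Now \eqref{eq:s2} gives \eqref{eq:par1} for $t=1$.

Next, by \eqref{eq:s1} and the independence of $M_2,\bW_0,\bW_1,\bW_2$,
\begin{align}
NR_2&\le I(M_2;\bA_2,\bZ_2)+I(T;\bB_1)\nonumber\\
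&\le I(M_2;\bA_2,\bZ_2)+I(\bW_1;\bA_2,\bZ_2|M_2)+N\gamma_1\nonumber\\
&\le I(M_2,\bW_1;\bA_2,\bZ_2|\bW_0,\bW_2)+N\gamma_1.\label{eq:R2}
\end{align}
By \eqref{eq:s0} for subchannel 2,
\begin{align}
&I(M_1,M_2,\bW_1;\bA_2,\bZ_2|\bW_0,\bW_2)\nonumber\\
&\quad\le I(\bX_2;\bA_2|\bW_2)+H(\bZ_2|\bW_0)\nonumber\\
&\quad\le N[c_2+H(Z_2|W_0)].\label{eq:total}
\end{align}
These two inequalities give \eqref{eq:par2} for $t=2$.

Finally, $M_1$ is independent of $(M_2,\bW)$. So \eqref{eq:enh} and \eqref{eq:s3} give
\begin{align*}
NR_1\le{}& I(M_1;\bA_2,\bZ_2,\bA_1,\bZ_1|M_2,\bW)\\
\le{}& I(M_1;\bA_2,\bZ_2|M_2,\bW)+I(\bX_1;\bA_1|T,\bW_1)\\
&+H(\bZ_1|\bZ_2,\bW_0)\\
\le{}& I(M_1;\bA_2,\bZ_2|M_2,\bW)\\
&+N[c_1-\gamma_1-\Delta_1+H(Z_1|Z_2,W_0)].
\end{align*}
Add \eqref{eq:R2}. The two mutual informations sum to the left side of \eqref{eq:total}, and we obtain \eqref{eq:par3} for $t=1$.

\emph{Achievability.} Let $(R_1,R_2)$ satisfy \eqref{eq:par1}--\eqref{eq:par3} with $\gamma_1,\gamma_2\ge0$. By symmetry, assume $\Delta_1\ge\Delta_2$. Write $h_t=H(Z_t|W_0)$ and $h=H(Z_1,Z_2|W_0)$. Let the variables of different subchannels be independent, and take
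\[
V_0=U_1=U_2=(G_1,G_2),\qquad V_t=(V_0,X_t,W_t,Z_t).
\]
Then \eqref{eq:key} is exactly \eqref{eq:par1}. By \eqref{eq:e},
\begin{align*}
I(V_0;Y_t)-I(V_0;W)&=\gamma_1+\gamma_2+\Delta_t,\\
I(V_t;Y_t|V_0)-I(V_t;W|V_0)&=c_t-\gamma_t-\Delta_t+h_t.
\end{align*}
Also $I(V_1;V_2|V_0,W)=h_1+h_2-h$. Hence, for $i,j\le1$,
\begin{align*}
\Gamma_{ij}&=\gamma_1+\gamma_2+\Delta_2\ge0,\\
\Gamma_{i2}&=c_2+\gamma_1+h_2,\\
\Gamma_{2j}&=c_1+\gamma_2+h_1-(\Delta_1-\Delta_2),\\
\Gamma_{22}&=c_1+c_2-\Delta_1+h.
\end{align*}
All of \eqref{eq:carry} holds, except possibly $R_1\le\Gamma_{2j}$.

Suppose that $R_1>\Gamma_{2j}$. Then \eqref{eq:par3} gives
\begin{equation}\label{eq:slack}
R_2<c_2-\gamma_2-\Delta_2+h-h_1\le c_2+h_2.
\end{equation}
By \eqref{eq:par2}, $\Delta_1>\Delta_2$, and there is $\theta\in[\Delta_2/\Delta_1,1)$ such that
\[
R_1=c_1+\gamma_2+h_1-(\theta\Delta_1-\Delta_2).
\]
Erase $G_1$, independently of everything else, with probability $1-\theta$. This multiplies $\gamma_1$ and $\Delta_1$ by $\theta$, and leaves $c_1$ and $k_1$ unchanged. Since $\theta\Delta_1\ge\Delta_2$, the formulas above still apply. Now $R_1=\Gamma_{2j}$. The bound $R_2\le\Gamma_{i2}$ holds by \eqref{eq:slack}, and $\Gamma_{ij}\ge0$ still holds. The secrecy bounds and the sum bound have not decreased. So $(R_1,R_2)\in\Rin$.

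\section{}\label{app:compare}
Here, we prove Theorem \ref{thm:compare}.

\emph{Inclusion.} With $V_0,U_1,U_2$ constant, \eqref{eq:key}--\eqref{eq:carry} become \eqref{eq:db1}--\eqref{eq:db2}. With $V_0,U_\bt,V_\bt$ constant, $U_t=U$ and $V_t=(U,V)$, they become $R_\bt=0$, \eqref{eq:gcp} and $I(U;Y_t)\ge I(U;W)$. Hence $\Rold\subseteq\Rin$.

\emph{The channel.} Let $q$ be a prime, $\ell=\log q$ and $0<\beta\le1/2$. The input is $X=(X',X'')\in\mathbb{F}_q^2$, and the state $W$ is uniform on $\mathbb{F}_q$. The channel draws a uniform gain $\Omega\in\mathbb{F}_q$, which the sender does not know. Independently, it sets $E=X''$ with probability $\beta$, and otherwise lets $E$ be an erasure. The outputs are
\[
Y_1=(\Omega,\;X'+\Omega X'',\;E),\qquad Y_2=(E,W).
\]
Theorem \ref{thm:parallel} applies. Subchannel 1 has no state, $A_1=Y_1$ and $B_1=E$. Subchannel 2 has no input, $A_2=W_2=W$ and $B_2$ constant. Subchannel 0 is absent.

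Every choice of distributions gives $R_1\le k_1\le\ell$ and $R_2\le\gamma_1\le\beta\ell$. With $X$ uniform, $G_1=X''$ and $G_2$ constant, we have $c_1=(1+\beta)\ell$, $k_1=k_2=\ell$, $\gamma_1=\beta\ell$ and $c_2=\gamma_2=\Delta_1=\Delta_2=0$. Therefore
\[
\Cs=\Rin=[0,\ell]\times[0,\beta\ell].
\]

\emph{The earlier regions.} We claim that, for every law of $X$,
\begin{equation}\label{eq:proj}
H(X'+\Omega X''|\Omega)\ge H(X'')-1.
\end{equation}
This is the usual collision argument for universal hashing. Two distinct inputs give the same value of $x'+\Omega x''$ with probability at most $1/q$. So the conditional probability, given $\Omega$, of the value produced by an input $x$ has mean at most $p(x)+1/q\le p(x'')+1/q$. By Jensen's inequality, used twice, the left side of \eqref{eq:proj} is at least
\[
H(X'')-\mathbb{E}\log\Big(1+\frac1{q\,p(X'')}\Big)\ge H(X'')-1.
\]

Now take any $p(v_1,v_2,x|w)$, and put $\iota=I(X'';V_2,W)$. First,
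\begin{equation}\label{eq:ex1}
I(V_2;Y_2)-I(V_2;W)=I(V_2;E|W)\le\beta\iota.
\end{equation}
Second, the gain $\Omega$ is independent of $(V_1,X,E)$. So \eqref{eq:proj}, conditioned on $(V_1,E)$, gives
\[
I(V_1;Y_1|E)\le\ell+1-H(X''|V_1,E).
\]
Third,
\begin{align*}
I(V_1;V_2,W|E)&\ge I(X'';V_2,W|E)-H(X''|V_1,E)\\
&=(1-\beta)\iota-H(X''|V_1,E).
\end{align*}
Since $E$ is part of both outputs, the last two bounds give
\begin{equation}\label{eq:ex2}
I(V_1;Y_1)-I(V_1;V_2,Y_2)\le\ell+1-(1-\beta)\iota.
\end{equation}
By \eqref{eq:ex1} and \eqref{eq:ex2}, every pair that satisfies \eqref{eq:db1} lies in the half-plane
\begin{equation}\label{eq:half}
R_1+\frac{1-\beta}{\beta}\,R_2\le\ell+1.
\end{equation}
So do all points of $\Cs$ on the axes, and hence all of $\Rold$.

For \eqref{eq:nmk1}--\eqref{eq:nmk2}, apply \eqref{eq:ex1} and \eqref{eq:ex2} given $U$, with $\iota=I(X'';V_2,W|U)$. Then \eqref{eq:nmk1} gives $R_2\le\beta\iota$. The right side of \eqref{eq:nmk2} is at most the sum of the left sides of \eqref{eq:ex1} and \eqref{eq:ex2}, conditioned on $U$. Thus $R_1+R_2\le\ell+1-(1-2\beta)\iota$. Adding $(1-2\beta)/\beta$ times the first bound to the second gives \eqref{eq:half} again.

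The point $(\lambda\ell,\lambda\beta\ell)$ satisfies \eqref{eq:half} only if $\lambda\le(1+1/\ell)/(2-\beta)$. For $\lambda>1/2$, this fails when $\beta$ is small and $q$ is large.

\end{document}
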